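\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{setting}[lemma]{Setting}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\comp}{\operatorname{comp}}
\newcommand{\heat}{\operatorname{comp}^{\mathrm{heat}}}
\newcommand{\cl}{\operatorname{cl}}
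\newcommand{\PM}{\operatorname{PM}}
\allowdisplaybreaks

\title{Metric entropy decides which Lipschitz conditions\\
stronger than the Euclidean one\\
remove the curse of dimensionality for\\
regime-switching Hamilton-Jacobi-Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\maketitle

\begin{abstract}
Multilevel Picard (MLP) approximations solve semilinear heat equations at a cost polynomial in the dimension $d$ under a restrictive Lipschitz condition in the gradient. Hutzenthaler and Nguyen showed that under the Euclidean Lipschitz condition the error of the $n$-th MLP approximation can grow like $d^{n/2}$. We ask which conditions suffice when all randomized algorithms are allowed. We consider equations with bounded data whose possibly degenerate diffusion matrix switches at rate one between finitely many values. The nonlinearity is $1$-Lipschitz in the gradient for a seminorm dominated by the Euclidean norm. We prove that the worst-case number of function evaluations is polynomial in $d$ and in the reciprocal accuracy if and only if the $\eta$-entropy of the dual unit ball is polynomial in $\log d$ and $1/\eta$. Every $\ell^p$-norm with $p>2$ satisfies this criterion, and the Euclidean norm does not. The upper bound is attained by a projected MLP method. The lower bound uses control problems with several regimes and degenerate noise. For the semilinear heat equation itself we prove that the best dimension-independent exponent of the number of evaluations is the maximum of $2$ and the entropy exponent.
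\end{abstract}

\tableofcontents

\section{Introduction}

The Hamilton-Jacobi-Bellman (HJB) equation of a stochastic control problem has one space variable for each component of the state. The success of Monte Carlo methods for such high-dimensional equations depends on the norm in which the nonlinearity is Lipschitz continuous in the gradient. This norm is dictated by the set of controls. In this article we determine which norms permit polynomial cost, for a class of equations containing the semilinear heat equations. As in \cite{HN}, the curse of dimensionality means the failure of polynomial bounds.

The following control problem leads to our class of equations. Let $W$ be a $d$-dimensional Brownian motion. Let $I$ be an independent Markov chain on a finite set $\I\ni0$ of regimes, which moves according to a stochastic matrix $P$ at the jump times of a Poisson process of rate one. Let $\sigma_i\in\R^{D\times d}$, $i\in\I$. We call $(D,\I,P,\sigma)$ the \emph{dynamics}. A controller chooses an adapted process $(a_s)_{s\in[0,1]}$ with values in a compact set $A\subseteq\R^d$, steers
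\begin{equation}\label{eq:control}
dX_s=\sigma_{I_s}(a_s\,ds+dW_s),
\end{equation}
and maximizes $\E[g(I_1,X_1)]$. Dynamic programming leads to the following system for the functions $u_i=u(\cdot,i,\cdot)$, $i\in\I$:
\begin{equation}\label{eq:PDE}
\begin{gathered}
\partial_tu_i+\tfrac12\operatorname{tr}(\sigma_i\sigma_i^*\nabla^2u_i)+\sum_{j\in\I}P_{ij}(u_j-u_i)+f(t,i,x,u_i,\sigma_i^*\nabla u_i)=0,\\
u_i(1,x)=g(i,x).
\end{gathered}
\end{equation}
Here $f(t,i,x,y,z)=\max_{a\in A}\langle a,z\rangle$. With one regime and $\sigma_0$ the identity matrix, \eqref{eq:PDE} is a semilinear heat equation.

MLP approximations \cite{EHJK} have polynomial cost for gradient-independent Lipschitz nonlinearities \cite{HJKNW}. They also have polynomial cost if the increments of $f$ in $z$ are bounded by $\sum_jL_j|z_j-z_j'|$ with $\sum_jL_j$ bounded in $d$; see \cite{HJK} and, for more general diffusions, \cite{NNW}. This condition implies Lipschitz continuity in the maximum norm. Hutzenthaler and Nguyen \cite{HN} found an HJB equation with a Euclidean-Lipschitz nonlinearity for which the error of the $n$-th MLP approximation grows at least like $d^{n/2}$. Their result concerns one algorithm and one norm. Recently, Beretti et al.\ \cite{BDFJK} obtained polynomial cost for heat equations with a different algorithm. Their Theorem~1.1 assumes that both the nonlinearity and its gradient are locally Euclidean-Lipschitz with dimension-independent constants.

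Our main contribution is a criterion which covers all algorithms and all seminorms dominated by the Euclidean norm $|\cdot|$. Let $B^d$ be the closed Euclidean unit ball. A \emph{control set} is a nonempty compact convex set $K=-K\subseteq B^d$. The seminorms dominated by $|\cdot|$ are exactly the functions
\[
\|z\|_K=\max_{a\in K}\langle a,z\rangle .
\]
The \emph{entropy} $\cE_K(\eta)$ is the logarithm of the least number of closed Euclidean balls of radius $\eta$ with centers in $K$ which cover $K$. We call Borel functions $f,g$ \emph{$K$-admissible} if $|g|\le1$, $|f(t,i,x,0,0)|\le1$, and
\begin{equation}\label{eq:Lip}
|f(t,i,x,y,z)-f(t,i,x,y',z')|\le|y-y'|+\|z-z'\|_K
\end{equation}
for all arguments. Then \eqref{eq:PDE} has a unique mild solution $u$; see Lemma~\ref{l:fix}.

We use the model of information-based complexity \cite{NW}. An algorithm knows $K$ and the dynamics, may use random numbers, and evaluates $f$ and $g$ at arbitrary, adaptively chosen points. It is \emph{$\eps$-accurate} for $(f,g)$ if its output is within $\eps$ of $u(0,0,0)$ with probability at least $3/4$. Let $\comp(K,\eps)$ be the least $Q$ such that, for every choice of dynamics, some algorithm with at most $Q$ evaluations is $\eps$-accurate for all $K$-admissible $(f,g)$. Let $\heat(K,\eps)$ be the same number for the heat equation on $\R^d$ alone.

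\begin{theorem}\label{t:main}
For every control set $K$ and every $\eps\in(0,e^{-2}]$ let $\gamma_K(\eps)$ be the least $\gamma\in[1,\infty)$ which satisfies
\begin{equation}\label{eq:gamma}
\cE_K(\eta)\le\Big(\frac{\log(1/\eps)}{\eta}\Big)^{\gamma}\qquad\text{for all }\eta\in(0,1].
\end{equation}
Then there is a universal constant $C\ge3$ such that the following statements hold.
\begin{enumerate}[i)]
\item For all $d\in\N$, all control sets $K\subseteq\R^d$, and all $\eps\in(0,(2d)^{-C}]$,
\[
\eps^{-\gamma_K(\eps)/C}\le\comp(K,\eps)\le\eps^{-C\gamma_K(\eps)} .
\]
\item The lower bound in i) holds already for one control problem of the form \eqref{eq:control} in which only $g$ is unknown. It has a finite set $A\subseteq K$, at most $\log(1/\eps)$ regimes, state dimension $D\le d\log(1/\eps)$, and matrices $\sigma_i$ of operator norm at most one. The unknown function $g$ is bounded by one and $1$-Lipschitz in $x$.
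\item For control sets $K_d\subseteq\R^d$, $d\in\N$, the following are equivalent.
\begin{enumerate}[a)]
\item There is $\fc\ge1$ with $\comp(K_d,\eps)\le(2d/\eps)^{\fc}$ for all $d\in\N$, $\eps\in(0,1]$.
\item There is $\fc\ge1$ with $\cE_{K_d}(\eta)\le(\log(3d)/\eta)^{\fc}$ for all $d\in\N$, $\eta\in(0,1]$.
\end{enumerate}
\end{enumerate}
\end{theorem}

On the scale of $\ell^p$-norms, the Euclidean norm is exactly the point where polynomial bounds are lost.

\begin{corollary}\label{c:lp}
There is a universal constant $C$ such that the following statements hold for all $d\in\N$ and $\eps\in(0,(2d)^{-C}]$.
\begin{enumerate}[i)]
\item If $\|\cdot\|_K$ is the $\ell^p$-norm with $p\in(2,\infty]$, then some algorithm is $\eps$-accurate for all $K$-admissible $(f,g)$ and uses at most $(dD+|\I|)\,\eps^{-C/(1-2/p)}$ operations. Here we count evaluations of $f$, $g$, and elementary functions, arithmetic operations, comparisons, and draws of scalar normal and uniform random variables.
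\item For the Euclidean norm, $\log\comp(B^d,\eps)$ lies between $1/C$ and $C$ times
\[
\log(1/\eps)+\frac{\log(1/\eps)}{\log\log(1/\eps)}\,\log d .
\]
\end{enumerate}
\end{corollary}

For the heat equation the entropy determines the exact dimension-independent order. We use the convention $\inf\emptyset=\infty$.

\begin{theorem}\label{t:heat}
Let $K_d\subseteq\R^d$, $d\in\N$, be control sets and let
$\gamma^*=\inf\{\gamma>0\colon\sup_{d\in\N,\,\eta\in(0,1]}\eta^\gamma\cE_{K_d}(\eta)<\infty\}$.
Then
\[
\inf\Big\{\fc>0\colon\sup_{d\in\N,\,\eps\in(0,1]}\eps^{\fc}\heat(K_d,\eps)<\infty\Big\}=\max\{2,\gamma^*\},
\]
and the same holds with $\comp$ in place of $\heat$.
\end{theorem}

For example, the norms $(\sum_{j=1}^d j^{-2\beta}z_j^2)^{1/2}$ with $\beta>0$ have $\gamma^*=1/\beta$, by the classical entropy estimate for ellipsoids. The optimal order for them is $\max\{2,1/\beta\}$.

These results relate to \cite{HN} in three ways. First, polynomial cost is possible far beyond the maximum norm, without any smoothness of $f$. Second, the Gaussian mean $\E[\|W_1\|_K]$ is not the decisive quantity, although its powers govern the MLP bounds in \cite[Proposition~2.4]{HN}. For the $\ell^p$-norm with $2<p<\infty$ it is of order $d^{1/p}$, and yet the cost is polynomial. Third, the number of Picard levels used for accuracy $\eps$ is of order $\log(1/\eps)/\log\log(1/\eps)$. Corollary~\ref{c:lp}~ii) therefore says that for the Euclidean class with switching, every algorithm pays a power of $d$ per level.

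The results have the following limits. The superpolynomial lower bounds use several regimes and degenerate matrices $\sigma_i$, and we claim no such bound for a single heat equation. The hard Hamiltonian belongs to a subset of $K$, and we do not claim that $\|\cdot\|_K$ itself is hard. For general $K$ we count only evaluations of $f$ and $g$. The universal constants are large and have not been optimized.

Theorem~\ref{t:main}, Corollary~\ref{c:lp}, and Theorem~\ref{t:heat} are deduced at the end of Section~\ref{s:lower} from Corollary~\ref{c:upper}, Theorem~\ref{t:lower}, and Proposition~\ref{p:heat}.

\section{Upper bounds for projected MLP approximations}\label{s:upper}

In an MLP approximation, the mean of each level is small in the Euclidean norm by Bessel's inequality. The Monte Carlo average of that level may be larger by a factor of order $\sqrt d$. We project each average onto the Euclidean ball known to contain its mean, in a seminorm chosen for that level. Such a projection is a minimum distance estimator in the spirit of \cite{Y}. For $\ell^p$-norms it is soft thresholding \cite{DJ}. The telescoping sum and the Gaussian weights are those of \cite{EHJK,HJK}. We write $\cl_\tau(y)=\max\{-\tau,\min\{\tau,y\}\}$.

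\begin{setting}\label{s:1}
Fix a control set $K\subseteq\R^d$, dynamics, and $K$-admissible $f,g$. For $\xi=(i,x)\in\I\times\R^D$ and $w\in\R^d$ write $\xi+w=(i,x+\sigma_iw)$. For $\by=(y,z)$ and $\by'=(y',z')$ in $\R\times\R^d$ and $s\in[0,1)$ let $\|\by\|=\max\{|y|,\|z\|_K\}$ and
\[
\Psi(s,\xi,\by,\by')=\sqrt{1-s}\,\Big[f\Big(s,\xi,y,\frac{z}{\sqrt{1-s}}\Big)+y'-y\Big].
\]
A \emph{sample at} $(t,\xi)$, where $t\in[0,1)$, consists of three independent random variables: a standard normal vector $G$ in $\R^d$, a uniform variable $\mathfrak u$ on $(0,1)$, and a regime $J$ with law $(P_{ij})_{j\in\I}$. Given a sample, let $S=t+(1-t)\sin^2(\pi\mathfrak u/2)$, let $\Xi=\xi+\sqrt{S-t}\,G$, and let $\Xi'$ be $\Xi$ with its regime replaced by $J$. Finally, let $\fp\in[4,\infty)$, $\rho\in(0,1)$,
\[
\lambda=(128/\rho)^{2\fp},\qquad\text{and}\qquad r_l(t)=5\rho^le^{\lambda(1-t)}\quad(l\in\N_0).
\]
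\end{setting}

A \emph{mild solution} of \eqref{eq:PDE} is a bounded Borel function $u$ on $[0,1)\times\I\times\R^D$ such that $v(t,\xi)=\nabla_wu(t,\xi+w)|_{w=0}$ exists, $\sqrt{1-t}\,v$ is bounded, and
\begin{equation}\label{eq:mild}
u(t,\xi)=\E\big[g(\xi+\sqrt{1-t}\,G)\big]+\int_t^1\E\big[F(s,\xi+\sqrt{s-t}\,G)\big]\,ds .
\end{equation}
Here $F(s,i,x)=f(s,i,x,u(s,i,x),v(s,i,x))+\sum_jP_{ij}u(s,j,x)-u(s,i,x)$. Admissibility gives $|\Psi(s,\xi,0,0)|\le1$ and
\begin{equation}\label{eq:PsiLip}
|\Psi(s,\xi,\by_1,\by_1')-\Psi(s,\xi,\by_2,\by_2')|\le3\|\by_1-\by_2\|+\|\by_1'-\by_2'\| .
\end{equation}

\begin{lemma}\label{l:fix}
Assume Setting~\ref{s:1}. For a sample at $(t,\xi)$ let $\omega=\pi(\sqrt{S-t},\sqrt{1-t}\,G)$. Then
\begin{enumerate}[i)]
\item every square integrable real random variable $Y$ satisfies $|\E[Y\omega]|\le\pi\sqrt{1-t}\,\|Y\|_{L^2}$,
\item $4\pi\sqrt{1-t}\,\|e^{\lambda(1-S)}\|_{L^\fp}\le\frac{\rho}{10}e^{\lambda(1-t)}$, and
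\item there is a unique mild solution $u$, and $\bu=(u,\sqrt{1-t}\,v)$ satisfies $|\bu(t,\xi)|\le r_0(t)$ and
\begin{equation}\label{eq:fix}
\bu(t,\xi)=\E\big[g(\xi+\sqrt{1-t}\,G)(1,G)\big]+\E\big[\Psi(S,\Xi,\bu(S,\Xi),\bu(S,\Xi'))\,\omega\big].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:fix}]
Conditionally on $S$, the variables $1,G_1,\dots,G_d$ are orthonormal. Bessel's inequality and $S-t\le1-t$ give i).

Since $\sin(\pi\mathfrak u/2)\ge\mathfrak u$, we have
\[
\E\big[e^{-\fp\lambda(S-t)}\big]\le\int_0^\infty e^{-\fp\lambda(1-t)y^2}dy\le(\lambda(1-t))^{-1/2}.
\]
Hence $\sqrt{1-t}\,\|e^{-\lambda(S-t)}\|_{L^\fp}\le\lambda^{-1/(2\fp)}=\rho/128$. This gives ii).

For bounded Borel $\varphi$ and $\tau>0$, the map $w\mapsto\E[\varphi(\xi+w+\sqrt\tau G)]$ is smooth, with gradient $\tau^{-1/2}\E[\varphi(\xi+\sqrt\tau G)G]$ at $0$. The function $((s-t)(1-s))^{-1/2}/\pi$ is integrable over $s\in(t,1)$ and is the density of $S$. We may therefore differentiate \eqref{eq:mild} under the integral. It follows that mild solutions correspond exactly to bounded Borel solutions of \eqref{eq:fix}.

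By i), ii), and \eqref{eq:PsiLip}, the right-hand side of \eqref{eq:fix} is a contraction with constant $1/10$ in the norm $\sup_{t,\xi}e^{-\lambda(1-t)}|\bu(t,\xi)|$. It maps $0$ to a function of norm at most $1+\pi$. Banach's fixed point theorem and $(1+\pi)/0.9\le5$ give iii).
\end{proof}

For $\eta>0$ we call a seminorm $\sn$ on $\R^d$ an \emph{$\eta$-majorant} if
\begin{equation}\label{eq:maj}
\|z\|_K\le\sn(z)+\eta|z|\qquad\text{for all }z\in\R^d .
\end{equation}
Its \emph{width} is $\sw(\sn)=1+\E[\sn(G)]$. Let $\Pi_\sn(z)$ be the point of least Euclidean norm among the minimizers of $\sn(\cdot-z)$ on $B^d$. The map $\Pi_\sn$ is Borel. Indeed, it is the pointwise limit as $k\to\infty$ of the minimizers of $\sn(\cdot-z)+|\cdot|^2/k$ on $B^d$, and these are continuous in $z$.

Let $Y,Y'$ be real random variables, which may depend on $G$. For $M\in\N$ and $r>0$ take independent copies $(Y^k,Y'^k,G^k)$, $k\le M$, of $(Y,Y',G)$ and put $\tau=rM^{1/\fp}$. We define the \emph{projected mean}
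\[
\PM_{M,r,\sn}(Y,Y',G)=\bigg(\frac1M\sum_{k=1}^M\cl_\tau(Y^k),\ r\,\Pi_\sn\Big(\frac1{rM}\sum_{k=1}^M\cl_\tau(Y'^k)\,G^k\Big)\bigg).
\]

\begin{lemma}\label{l:pm}
There is $C_\fp\ge1$, depending only on $\fp$, with the following property. If $\sn$ is an $\eta$-majorant and $\|Y\|_{L^\fp},\|Y'\|_{L^\fp}\le r$, then
\[
\Big\|\,\big\|\PM_{M,r,\sn}(Y,Y',G)-\E[(Y,Y'G)]\big\|\,\Big\|_{L^\fp}\le r\big(2\eta+C_\fp\,\sw(\sn)\,M^{1/\fp-1/2}\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:pm}]
Let $z^*=\E[\cl_\tau(Y')G]$, $\bar z=\frac1M\sum_k\cl_\tau(Y'^k)G^k$, and $\hat z=r\Pi_\sn(\bar z/r)$. We have
\[
\|Y'-\cl_\tau(Y')\|_{L^2}\le r^{\fp/2}\tau^{1-\fp/2}=rM^{1/\fp-1/2}.
\]
Bessel's inequality thus gives $|z^*|\le r$ and $|z^*-\E[Y'G]|\le rM^{1/\fp-1/2}$. Since $z^*\in rB^d$, the definition of $\Pi_\sn$ implies $\sn(\hat z-\bar z)\le\sn(z^*-\bar z)$. Together with \eqref{eq:maj} this yields
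\[
\|\hat z-z^*\|_K\le2\,\sn(\bar z-z^*)+2\eta r .
\]

Let $\epsilon_1,\dots,\epsilon_M$ be uniform signs, independent of each other and of everything else. Symmetrization and the contraction principle \cite[Lemma~6.3 and Theorem~4.4]{LT} give
\begin{align*}
\|\sn(\bar z-z^*)\|_{L^\fp}
&\le\frac2M\Big\|\sn\Big(\sum_k\epsilon_k\cl_\tau(Y'^k)G^k\Big)\Big\|_{L^\fp}\\
&\le\frac{2\tau}M\Big\|\sn\Big(\sum_k\epsilon_kG^k\Big)\Big\|_{L^\fp}
=2rM^{1/\fp-1/2}\|\sn(G)\|_{L^\fp}.
\end{align*}
The last norm is at most $\E[\sn(G)]$ times a constant depending only on $\fp$; see \cite[Corollary~3.2]{LT}.

In the first component, the clipping bias is again at most $rM^{1/\fp-1/2}$. The same symmetrization and Khintchine's inequality bound the fluctuation by $2\sqrt{\fp}\,rM^{1/\fp-1/2}$. Adding these bounds proves the lemma.
\end{proof}

\begin{setting}[Projected MLP approximations]\label{s:2}
Assume Setting~\ref{s:1} and let $m\in\N$. For $j\in\N$ let $\eta_j=(\rho/2)^j$ and let $\sn_j$ be an $\eta_j$-majorant. Let $\bU_0=0$, and for $n\in\N$ define recursively
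\begin{equation}\label{eq:MLP}
\bU_n(t,\xi)=\sum_{l=0}^{n-1}\PM_{m^{n-l},\,r_l(t),\,\sn_{n-l}}(Y_l,Y_l',G).
\end{equation}
Here, for a sample at $(t,\xi)$, we put $\Psi_l=\Psi(S,\Xi,\bU_l(S,\Xi),\bU_l(S,\Xi'))$ and
\begin{align*}
(Y_0,Y_0')&=g(\xi+\sqrt{1-t}\,G)\,(1,1)+\pi\Psi_0\,\big(\sqrt{S-t},\sqrt{1-t}\big),\\
(Y_l,Y_l')&=\pi(\Psi_l-\Psi_{l-1})\,\big(\sqrt{S-t},\sqrt{1-t}\big)\qquad(l\ge1).
\end{align*}
Every occurrence of $\bU_l$ is a new recursive call with independent random numbers.
\end{setting}

\begin{proposition}\label{p:upper}
Assume Setting~\ref{s:2} and assume for all $j\in\N$ that
\begin{equation}\label{eq:cond}
C_\fp\,\sw(\sn_j)\le\eta_j\,m^{j(1/2-1/\fp)} .
\end{equation}
Then for all $n\in\N_0$ and all $(t,\xi)$ one realization of $\bU_n(t,\xi)$ needs at most $(7m)^n$ evaluations of $f$ and $g$, and
\begin{equation}\label{eq:err}
\big\|\,\|\bU_n(t,\xi)-\bu(t,\xi)\|\,\big\|_{L^\fp}\le5r_n(t)\le25\rho^ne^\lambda .
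\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{p:upper}]
By induction, each $\bU_n$ is bounded and jointly measurable in $(t,\xi)$ and the random numbers. We prove \eqref{eq:err} by induction on $n$. The case $n=0$ is Lemma~\ref{l:fix}~iii).

Assume \eqref{eq:err} at all levels $l<n$, and let $\Psi_*=\Psi(S,\Xi,\bu(S,\Xi),\bu(S,\Xi'))$. Condition on the sample and use \eqref{eq:PsiLip} and Lemma~\ref{l:fix}~ii). For $l<n$ this gives
\begin{equation}\label{eq:step}
\pi\sqrt{1-t}\,\|\Psi_l-\Psi_*\|_{L^\fp}\le4\pi\sqrt{1-t}\,\|5r_l(S)\|_{L^\fp}\le\tfrac12r_{l+1}(t).
\end{equation}
Hence $\|Y_l\|_{L^\fp},\|Y_l'\|_{L^\fp}\le\frac12(r_{l+1}(t)+r_l(t))\le r_l(t)$ for $1\le l<n$. Also $|Y_0|,|Y_0'|\le1+\pi\le r_0(t)$.

Lemma~\ref{l:pm} and \eqref{eq:cond} now bound the $L^\fp$-distance between $\bU_n(t,\xi)$ and $\sum_{l<n}\E[(Y_l,Y_l'G)]$, measured in $\|\cdot\|$, by
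\[
\sum_{j=1}^n3\eta_jr_{n-j}(t)=3r_n(t)\sum_{j=1}^n2^{-j}\le3r_n(t).
\]
The sum of expectations telescopes, and by \eqref{eq:fix} it equals $\bu(t,\xi)+\E[(\Psi_{n-1}-\Psi_*)\omega]$. By Lemma~\ref{l:fix}~i) and \eqref{eq:step}, the last term has Euclidean norm at most $r_n(t)/2$. This proves \eqref{eq:err}.

The numbers $Q_n$ of evaluations satisfy $Q_0=0$ and
\[
Q_n\le2m^n+\sum_{l=1}^{n-1}m^{n-l}(2+2Q_l+2Q_{l-1}).
\]
By induction, $Q_n\le m^n(2+6\sum_{l=1}^{n-1}7^l)\le(7m)^n$.
\end{proof}

\begin{corollary}\label{c:upper}
There is a universal constant $C$ such that the following statements hold.
\begin{enumerate}[i)]
\item $\comp(K,\eps)\le\eps^{-C\gamma_K(\eps)}$ for all control sets $K$ and all $\eps\in(0,e^{-2}]$.
\item The assertion of Corollary~\ref{c:lp}~i) holds for all $\eps\in(0,1/(8d)]$.
\item Let $\fc>\gamma>2$ and $B>0$. There is $B'<\infty$ such that every control set $K$, in any dimension, with $\cE_K(\eta)\le B\eta^{-\gamma}$ on $(0,1]$ satisfies $\comp(K,\eps)\le B'\eps^{-\fc}$ on $(0,1]$.
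\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{c:upper}]
By Markov's inequality it suffices to make the right-hand side of \eqref{eq:err} at most $\eps/2$. For $\eta\in(0,1]$ let $A_\eta\subseteq K$ be the set of centers of a minimal cover by balls of radius $\eta$. Then
\begin{equation}\label{eq:net}
\sn^\eta(z)=\max_{a\in A_\eta}|\langle a,z\rangle|
\end{equation}
is an $\eta$-majorant.

For i) let $\Lambda=\log(1/\eps)\ge2$ and $\gamma=\gamma_K(\eps)$. The Gaussian maximal inequality gives
\begin{equation}\label{eq:width}
\sw(\sn^\eta)\le1+\sqrt{2\log(2|A_\eta|)}\le3(\Lambda/\eta)^\gamma .
\end{equation}
Take $\fp=4$, $\rho=\Lambda^{-1/8}$, and $\sn_j=\sn^{\eta_j}$. Then $\lambda=128^8\Lambda$ and $\eta_j\ge\Lambda^{-2j}$, so that $\sw(\sn_j)/\eta_j\le3\Lambda^{5j\gamma}$. Thus \eqref{eq:cond} holds for $m=\lceil\Lambda^{C_1\gamma}\rceil$ with a universal $C_1$. Moreover, $25\rho^ne^\lambda\le\eps/2$ for $n=\lceil C_2\Lambda/\log\Lambda\rceil$ with a universal $C_2$. For these parameters $(7m)^n\le e^{C\gamma\Lambda}$, which proves i).

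For ii), interpolation and the weighted inequality of arithmetic and geometric means give
\[
\|z\|_{\ell^p}\le\|z\|_{\ell^\infty}^{1-2/p}|z|^{2/p}\le\eta^{-2/(p-2)}\|z\|_{\ell^\infty}+\eta|z| .
\]
So $\eta^{-2/(p-2)}\|\cdot\|_{\ell^\infty}$ is an $\eta$-majorant. Since $\Lambda\ge\log(8d)$, its width is at most $3(\Lambda/\eta)^\gamma$ with $\gamma=1/(1-2/p)$. The argument after \eqref{eq:width} therefore applies with this $\gamma$.

For a multiple $\sn$ of the maximum norm, $\Pi_\sn(z)$ has coordinates $z_j-\cl_\tau(z_j)$, where $\tau\ge0$ is the least number for which this vector lies in $B^d$. One finds $\tau$ by sorting the $|z_j|$ and solving a quadratic equation, in $O(d\log(2d))$ operations. Each sample costs $O(dD+|\I|)$ further operations. The numbers of samples and of projections are at most $(7m)^n$. Since $d\le1/\eps$, this proves ii).

For iii) we use \eqref{eq:net} again. For every $s>0$, the set $A_\eta$ can be covered by $\exp(\cE_K(\max\{s,\eta\}))$ balls of radius $s$. Dudley's entropy bound \cite[Theorem~11.17]{LT} hence gives
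\[
\sw(\sn^\eta)\le C_3+C_3\int_0^1\sqrt{\cE_K(\max\{s,\eta\})}\,ds\le B_1\eta^{1-\gamma/2},
\]
where $C_3$ is universal and $B_1\ge1$ depends only on $B$ and $\gamma$. Consequently \eqref{eq:cond} holds for
\[
m=\Big\lceil\big(C_\fp^2B_1^2\,(2/\rho)^\gamma\big)^{\fp/(\fp-2)}\Big\rceil .
\]
For fixed $\fp$ and $\rho$, Proposition~\ref{p:upper} reaches accuracy $\eps$ with $O(\eps^{-\log(7m)/\log(1/\rho)})$ evaluations, uniformly in $K$. As $\rho\to0$ the exponent tends to $\gamma\fp/(\fp-2)$. Choosing first $\fp$ large and then $\rho$ small proves iii).
\end{proof}

\section{Lower bounds for arbitrary randomized algorithms}\label{s:lower}

We hide one bit in a vector $\theta$ from a packing of $K$, so that the Hamiltonian reads the bit off $\theta$. The vector $\theta$ is in turn hidden as the slope of the mean of many random bits, which are attached to small cubes. Brownian motion averages these bits, so the equation recovers $\theta$. An algorithm, however, has to learn a number of them comparable to the entropy. A change of regime freezes the current cube, which lets us hide each of these bits in the same way again.

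Tree constructions are familiar from lower bounds for planning \cite{KMN}. Lemma~\ref{l:tree} composes distributions that are almost indistinguishable on small sets of coordinates; see \cite{BIVW} for the exact version of this notion. We begin with the usual linearization of backward stochastic differential equations \cite{EPQ}.

\begin{lemma}\label{l:stab}
Let $H,r\colon[0,1)\times\R^d\to\R$ be Borel. Assume that $H(t,\cdot)$ is $1$-Lipschitz for $|\cdot|$, that $|r|\le1$, and that $|H(t,0)+r(t,x)|\le1$. Let $\phi$ be the mild solution of
\begin{equation}\label{eq:one}
\partial_t\phi+\tfrac12\Delta\phi+H(t,\nabla\phi)+r=0,\qquad\phi(1,\cdot)=0 .
\end{equation}
Let $\alpha,\beta\colon[0,1)\to\R$ be bounded and Borel, let $\theta\in\R^d$ and $t\in[0,1)$, and let $W$ be a Brownian motion on $[t,1]$ with $W_t=0$. Then there is a random variable $\mathcal D\ge0$ with $\E[\mathcal D]=1$ and $\|\mathcal D\|_{L^2}\le2$ such that
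\[
\phi(t,0)-\int_t^1\Big[\alpha(s)+H\Big(s,\theta\int_s^1\beta\Big)\Big]ds
=\E\Big[\mathcal D\int_t^1\big(r(s,W_s)-\alpha(s)-\beta(s)\langle\theta,W_s\rangle\big)\,ds\Big].
\]
In particular, $|\phi(t,0)|\le1$ if $H(\cdot,0)=0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:stab}]
Let $Z_s=\nabla\phi(s,W_s)$ and $\bar Z_s=\theta\int_s^1\beta$. Since the terminal value vanishes, \eqref{eq:fix} shows that $Z$ is bounded. Let $(T_s)$ be the heat semigroup. For bounded Borel $\varphi$, It\^o's formula gives
\[
\varphi(W_s)=T_{s-t}\varphi(0)+\int_t^s\langle\nabla T_{s-\tau}\varphi(W_\tau),dW_\tau\rangle .
\]
Apply this to $\varphi=H(s,\nabla\phi(s,\cdot))+r(s,\cdot)$ and integrate over $s$. The stochastic Fubini theorem and \eqref{eq:mild} yield
\[
\int_t^1\big(H(s,Z_s)+r(s,W_s)\big)\,ds=\phi(t,0)+\int_t^1\langle Z_s,dW_s\rangle .
\]
Also $\int_t^1\beta(s)\langle\theta,W_s\rangle\,ds=\int_t^1\langle\bar Z_s,dW_s\rangle$.

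Write $H(s,Z_s)-H(s,\bar Z_s)=\langle a_s,Z_s-\bar Z_s\rangle$, where $a_s$ is a multiple of $Z_s-\bar Z_s$ with $|a_s|\le1$. Then the time integral on the right-hand side of the claim equals its left-hand side plus $\int_t^1\langle Z_s-\bar Z_s,dW_s-a_s\,ds\rangle$. Let $\mathcal D$ be the stochastic exponential of $\int\langle a_s,dW_s\rangle$ at time $1$. Then $\E[\mathcal D^2]\le e$, and Girsanov's theorem proves the identity. The last assertion is the case $\alpha=\beta=0$.
\end{proof}

\begin{setting}\label{s:3}
Let $d\in\N$ and $\delta\in(0,1/e]$, and put
\[
\kappa=\frac1{4\sqrt{\log(1/\delta)}},\qquad h=\frac1{\lceil d/\delta^2\rceil}.
\]
Let $\cC$ be the set of the $(2/h^2)^d$ open cubes of the grid $h\Z^d$ which lie in $[-1/h,1/h]^d$, and let $x_c$ be the center of $c\in\cC$. For $x\in\R^d$, $\theta\in B^d$, and $c\in\cC$ let
\[
\chi(x)=\min\Big\{1,\;h^{-2}\operatorname{dist}\Big(x,\R^d\setminus\bigcup_{c'\in\cC}c'\Big)\Big\},\qquad
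\mu(\theta,c)=\cl_{1/2}\big(\kappa\langle\theta,x_c\rangle\big).
\]
Let $c(x)$ be the cube containing $x$ if $\chi(x)>0$, and a fixed cube otherwise.
\end{setting}

The next lemma shows that independent rewards on the cubes act like their mean.

\begin{lemma}\label{l:stage}
Assume Setting~\ref{s:3}. Let $\theta\in B^d$, and let $\alpha,\beta,\bar\beta\colon[0,1)\to[-1,1]$ be Borel. Let $V_c$, $c\in\cC$, be independent random Borel functions from $[0,1)$ to $[-1,1]$ on a finite probability space, with
\[
\E[V_c(s)]=\alpha(s)+\beta(s)\mu(\theta,c).
\]
Let $r(s,x)=\chi(x)V_{c(x)}(s)$, and let $H$ and $\phi$ be as in Lemma~\ref{l:stab}, with $H$ deterministic. Then for all $t\in[0,1)$,
\[
\E\bigg[\Big|\phi(t,0)-\int_t^1\Big[\alpha(s)+H\Big(s,\kappa\theta\int_s^1\bar\beta\Big)\Big]ds\Big|\bigg]\le16\delta+\sup|\beta-\bar\beta| .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:stage}]
Let $W$ be as in Lemma~\ref{l:stab} and independent of the $V_c$. With $c=c(x)$ and $\tilde\mu(x)=\cl_{1/2}(\kappa\langle\theta,x\rangle)$ we decompose
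\begin{align*}
r-\alpha-\kappa\bar\beta\langle\theta,x\rangle
={}&\chi\,(V_c-\E[V_c])+\chi\,(\beta-\bar\beta)\mu(\theta,c)+\chi\,\bar\beta\,(\mu(\theta,c)-\tilde\mu)\\
&+(\chi-1)(\alpha+\bar\beta\tilde\mu)+\bar\beta\,(\tilde\mu-\kappa\langle\theta,x\rangle).
\end{align*}
Let $R_1,\dots,R_5$ be the integrals over $s\in[t,1]$ of these five terms at $(s,W_s)$. We estimate their $L^2$-norms under the joint law of $W$ and $(V_c)$.

Different cubes are independent, and all covariances are at most one in absolute value. If $W_s$ and $W_{s'}$ lie in the same cube, their first coordinates differ by at most $h$. Therefore
\[
\E[R_1^2]\le\int_0^1\!\int_0^1\frac{h}{\sqrt{|s-s'|}}\,ds\,ds'\le4\delta^2 .
\]
Clearly $|R_2|\le\frac12\sup|\beta-\bar\beta|$ and $|R_3|\le\kappa h\sqrt d\le\delta$.

The sum of a unimodal probability density over a translate of $h\Z$ is at most $1/h$ plus its maximum. So a centered normal variable of variance $\tau$ lies within $h^2$ of $h\Z$ with probability at most $2h^2(1/h+\tau^{-1/2})$. A union bound and Chebyshev's inequality give
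\[
\int_t^1\P(\chi(W_s)<1)\,ds\le2dh^2(1/h+2)+dh^2\le7\delta^2 .
\]
Hence $\|R_4\|_{L^2}\le\frac32\sqrt7\,\delta\le4\delta$.

A standard normal variable $N$ satisfies $\E[(|N|-y)_+^2]\le e^{-y^2/2}$ for $y\ge0$. With $y=1/(2\kappa)$ this gives $\|R_5\|_{L^2}\le\delta$.

The five norms add up to at most $8\delta+\frac12\sup|\beta-\bar\beta|$. Lemma~\ref{l:stab}, applied to each realization of $(V_c)$, and the Cauchy--Schwarz inequality finish the proof.
\end{proof}

We now define the random instances. Let a finite set $\Theta\subseteq B^d$ be partitioned into nonempty sets $\Theta_{+1}$ and $\Theta_{-1}$. Consider the tree whose nodes of depth $k\in\{0,\dots,n\}$ are the words $\nu\in\cC^k$. Under $\P_{\pm}$ the root has the sign $b_\emptyset=\pm1$, and the remaining signs are generated from the root to the leaves. At a node $\nu$ of depth less than $n$, we first draw $\theta_\nu$ uniformly from $\Theta_{b_\nu}$. We then draw the signs $b_{\nu c}\in\{-1,1\}$, $c\in\cC$, independently with means $\mu(\theta_\nu,c)$. Every node uses fresh randomness.

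\begin{lemma}\label{l:tree}
Assume Setting~\ref{s:3}. Let $\Theta\subseteq B^d$ be a finite set with $M\ge e^{12}$ elements, let $q=\lfloor(\log M)/12\rfloor$, and assume that
\begin{equation}\label{eq:union}
2(3|\cC|)^q<e^{\sqrt M/2}.
\end{equation}
Then $\Theta$ has a partition into nonempty sets $\Theta_{\pm1}$ with the following property. For every $n\in\N$, every event $\mathcal A$ which prescribes the signs of a fixed set of fewer than $q^n$ leaves satisfies
\[
\P_+(\mathcal A)\le\exp\big(6nq^nM^{-1/8}\big)\,\P_-(\mathcal A).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:tree}]
Let $\zeta=M^{-1/8}\le1/2$. A \emph{pattern} assigns signs $e_c$ to at most $q$ cubes. Given $\theta$, the children of a node show this pattern with probability
\[
p_\theta=\prod_c\frac{1+e_c\,\mu(\theta,c)}2\in[4^{-q},1]\subseteq[\zeta,1].
\]
There are at most $(3|\cC|)^q$ patterns.

Choose independent uniform signs $s_\theta$, $\theta\in\Theta$. For a fixed pattern, Hoeffding's inequality shows that $|\sum_\theta s_\theta p_\theta|>M^{3/4}$ has probability at most $2e^{-\sqrt M/2}$. By \eqref{eq:union} we can fix the signs so that every pattern satisfies
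\[
\Big|\sum_\theta s_\theta p_\theta\Big|\le M^{3/4}\le\zeta\sum_\theta p_\theta .
\]
Let $\Theta_{\pm1}=\{\theta\colon s_\theta=\pm1\}$. The sums of $p_\theta$ over these two sets differ by a factor of at most $(1+\zeta)/(1-\zeta)\le e^{3\zeta}$. The empty pattern shows the same for their cardinalities, so both sets are nonempty. Consequently,
\begin{equation}\label{eq:pattern}
\text{the averages of $p_\theta$ over $\Theta_{+1}$ and $\Theta_{-1}$ differ by a factor of at most $e^{6\zeta}$.}
\end{equation}

For a node $\nu$ let $N_\nu$ be the number of prescribed leaves in its subtree. Let $L_\nu^\pm$ be the probability that these leaves have their prescribed signs, given $b_\nu=\pm1$. We prove the following claim by induction on $j$: if $\nu$ has depth $n-j$ and $N_\nu<q^j$, then
\[
\max\{L_\nu^+,L_\nu^-\}\le e^{6\zeta jN_\nu}\min\{L_\nu^+,L_\nu^-\}.
\]
This is trivial if $N_\nu=0$, which covers $j=0$. Otherwise we use
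\[
L_\nu^\pm=\frac1{|\Theta_{\pm1}|}\sum_{\theta\in\Theta_{\pm1}}\prod_{c\in\cC}\Big(\frac{1+\mu(\theta,c)}2L_{\nu c}^++\frac{1-\mu(\theta,c)}2L_{\nu c}^-\Big).
\]

Call $c$ heavy if $N_{\nu c}\ge q^{j-1}$, and light otherwise. Let $L=\prod_{c\text{ light}}\min\{L_{\nu c}^+,L_{\nu c}^-\}$. By the induction hypothesis, for every $\theta$ the product over the light cubes lies between $L$ and $e^{6\zeta(j-1)N_\nu}L$. There are fewer than $q$ heavy cubes. The product over them is thus a linear combination of pattern probabilities $p_\theta$ with nonnegative coefficients independent of $\theta$. By \eqref{eq:pattern}, its two averages differ by a factor of at most $e^{6\zeta}$. Since $N_\nu\ge1$, the claim follows. At the root it gives the lemma.
\end{proof}

\begin{theorem}\label{t:lower}
There is a universal constant $C_0$ with the following property. Let $K\subseteq\R^d$ be a control set and let $\eps\in(0,(2d)^{-C_0}]$. Then there are dynamics with the bounds stated in Theorem~\ref{t:main}~ii) and a finite set $A\subseteq K$ such that the following holds for $f(t,i,x,y,z)=\max_{a\in A}\langle a,z\rangle$. If an algorithm with at most $Q$ evaluations of $g$ is $\eps$-accurate for all $g$ which are bounded by one and $1$-Lipschitz in $x$, then
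\[
Q\ge\eps^{-\gamma_K(\eps)/800}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $\Lambda=\log(1/\eps)$ and $\gamma=\gamma_K(\eps)$. We take $C_0\ge100$ large. Then $\log(2d)\le\Lambda/100$, and $\Lambda$ exceeds every universal constant needed below.

\emph{Step 1: The case $\gamma<8$.}
Take the heat equation and $A=\{0\}$. With $\tau=4\sqrt\eps$ consider the functions
\[
g_k(x)=\big(\tau-|x_1-(2k-1)\tau|\big)_+,\qquad1\le k\le1/(2\tau).
\]
They are positive on disjoint sets. Each gives $u(0,0,0)\ge\tau^2/5>2\eps$, whereas $g=0$ gives $u=0$. On the input $g=0$ the algorithm must therefore query each of these sets with probability at least $1/2$. Hence $Q\ge\frac12\lfloor1/(2\tau)\rfloor\ge\eps^{-1/100}$, as required. From now on let $\gamma\ge8$.

\emph{Step 2: Parameters.}
By the minimality of $\gamma$ there is $\eta\in(0,1]$ with
\begin{equation}\label{eq:Ebig}
\cE:=\cE_K(\eta)>(\Lambda/\eta)^{\gamma/2}\ge(\Lambda/\eta)^4 .
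\end{equation}
A volume comparison gives $\cE\le d\log(3/\eta)\le2d/\eta$. So $\Lambda/\eta\le d$, and hence $\log(\Lambda/\eta)\le\Lambda/100$. It follows that
\begin{equation}\label{eq:n}
n:=\Big\lfloor\frac{\Lambda}{100\log(\Lambda/\eta)}\Big\rfloor\quad\text{satisfies}\quad
\max\Big\{1,\frac{\Lambda}{200\log(\Lambda/\eta)}\Big\}\le n\le\frac\Lambda{100}.
\end{equation}
We use Setting~\ref{s:3} with $\delta=\eps^{1/10}$. Then $\kappa\ge1/\Lambda$ and $1/h\le2d\eps^{-1/5}\le\eps^{-0.21}$. For large $\Lambda$ we obtain
\begin{equation}\label{eq:par}
\begin{gathered}
nh^{-2}\le\eps^{-1/2},\qquad\log(3|\cC|)\le e^\Lambda,\\
\Gamma:=\Big(\frac{\kappa\eta^2}{32n^2}\Big)^n\ge\Big(\frac\eta\Lambda\Big)^{3n}\ge\eps^{0.03},\qquad16n\delta\le\frac\Gamma{20}.
\end{gathered}
\end{equation}

\emph{Step 3: The Hamiltonian.}
Take a maximal subset of $K$ which contains $0$ and has pairwise distances greater than $\eta$. It has at least $e^\cE$ elements. The squared norms of its nonzero elements lie in $(\eta^2,1]$, which is covered by at most $4/\eta^2$ intervals of length $\eta^2/4$. So there are $R\ge\eta^2$ and a subset $\Theta$ such that $|\theta|^2\in[R,R+\eta^2/4]$ on $\Theta$ and
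\[
M:=|\Theta|\ge\eta^2(e^\cE-1)/4\ge e^{\cE/2}.
\]

Let $q=\lfloor(\log M)/12\rfloor$. By \eqref{eq:Ebig} we have $\Lambda\le(2\log M)^{1/4}$. Together with \eqref{eq:n} and \eqref{eq:par}, this shows for large $\Lambda$ that \eqref{eq:union} holds and that
\begin{equation}\label{eq:q}
q\ge\sqrt\cE,\qquad6nq^nM^{-1/8}\le\log2 .
\end{equation}
Let $\Theta_{\pm1}$ be the partition from Lemma~\ref{l:tree}. Put $A=\Theta_{+1}\cup\{0\}$ and $H(z)=\max_{a\in A}\langle a,z\rangle$. Distinct $\theta,\theta'\in\Theta$ satisfy
\[
\langle\theta,\theta'\rangle=\tfrac12\big(|\theta|^2+|\theta'|^2-|\theta-\theta'|^2\big)\le R-\eta^2/4 .
\]
Therefore
\begin{equation}\label{eq:gap}
R\le H\le1\ \text{ on }\Theta_{+1},\qquad0\le H\le R-\eta^2/4\ \text{ on }\Theta_{-1}.
\end{equation}
Let $2\varkappa$ be the average of $H$ over $\Theta_{+1}$ minus its average over $\Theta_{-1}$. Then $\eta^2/8\le\varkappa\le1/2$.

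\emph{Step 4: The dynamics and the terminal value.}
The state is $x=(x^0,\dots,x^{n-1})\in(\R^d)^n$, and $\I=\{0,\dots,n+1\}$. Let $P_{k,k+1}=1$ for $k\le n$ and $P_{n+1,n+1}=1$. For $k<n$ let $\sigma_k$ embed $\R^d$ as the block $x^k$, and let $\sigma_n=\sigma_{n+1}=0$. By \eqref{eq:n} these dynamics satisfy the required bounds.

Generate the signs $b_\nu$ under $\P_+$ or $\P_-$, and write $\nu_k(x)=(c(x^0),\dots,c(x^{k-1}))$. Let $g(k,\cdot)=0$ for $k\ne n$, and let
\[
g(n,x)=\sqrt\eps\;b_{\nu_n(x)}\prod_{j<n}\chi(x^j).
\]
On the closure of each product of cubes this function is Lipschitz with constant $\sqrt\eps\,nh^{-2}\le1$. It vanishes outside the union of the open products. So it is $1$-Lipschitz on $(\R^d)^n$, and it is bounded by one.

For a leaf $\nu$ let $V_\nu\equiv b_\nu$. For any other node let $\phi_\nu$ solve \eqref{eq:one} with $r(s,x)=\chi(x)V_{\nu c(x)}(s)$, and let $V_\nu(t)=\phi_\nu(t,0)$. Lemma~\ref{l:stab} gives $|V_\nu|\le1$ inductively.

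The set $\{(k,x)\colon x^j=0\text{ for all }j>k\}$ is invariant under the moves in \eqref{eq:fix}. On this set define $u(t,n+1,x)=0$, $u(t,n,x)=e^{t-1}g(n,x)$, and
\[
u(t,k,x)=\sqrt\eps\,e^{t-1}\,\phi_{\nu_k(x)}(t,x^k)\prod_{j<k}\chi(x^j)\qquad(k<n).
\]
This function satisfies \eqref{eq:mild}. Indeed, $H$ is positively homogeneous, the term $u_{k+1}$ of \eqref{eq:PDE} supplies the source $r$, and the factor $e^{t-1}$ accounts for the term $-u_k$. The contraction argument of Lemma~\ref{l:fix} also applies on the invariant set, so this function is the restriction of the mild solution. In particular,
\begin{equation}\label{eq:root}
u(0,0,0)=e^{-1}\sqrt\eps\,V_\emptyset(0).
\end{equation}

\emph{Step 5: The solution reveals the sign of the root.}
For a node $\nu$ of depth $k$, write the mean of $V_\nu(t)$ given $b_\nu=\pm1$ as $\alpha_k(t)\pm\beta_k(t)$. These functions depend only on $k$, and $\beta_n=1$. Let
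\[
\bar\beta_k(t)=(\kappa\varkappa)^{n-k}\frac{(1-t)^{2(n-k)}}{(2(n-k))!},\qquad\text{so that}\qquad
\bar\beta_k(t)=\kappa\varkappa\int_t^1\Big(\int_s^1\bar\beta_{k+1}\Big)ds\quad(k<n).
\]
Given $\theta_\nu$, the functions $V_{\nu c}$, $c\in\cC$, are independent with means $\alpha_{k+1}+\beta_{k+1}\mu(\theta_\nu,c)$. Lemma~\ref{l:stage} and the homogeneity of $H$ give
\begin{equation}\label{eq:rec}
\E\bigg[\Big|V_\nu(t)-\int_t^1\alpha_{k+1}-\frac{\bar\beta_k(t)}{\varkappa}H(\theta_\nu)\Big|\;\bigg|\;\theta_\nu\bigg]\le16\delta+\sup|\beta_{k+1}-\bar\beta_{k+1}| .
\end{equation}
Average over $\theta_\nu\in\Theta_{+1}$ and over $\theta_\nu\in\Theta_{-1}$, and take half the difference of the two means. This bounds $\sup|\beta_k-\bar\beta_k|$ by the right-hand side of \eqref{eq:rec}. By backward induction, $\sup|\beta_k-\bar\beta_k|\le16(n-k)\delta$. At the root, the right-hand side of \eqref{eq:rec} is thus at most $16n\delta\le\Gamma/20$.

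Define the deterministic number
\[
\vartheta=\int_0^1\alpha_1+\frac{\bar\beta_0(0)}{\varkappa}\Big(R-\frac{\eta^2}8\Big).
\]
Since $\varkappa\ge\eta^2/8$ and $(2n)!\le(4n^2)^n$, we have $\bar\beta_0(0)\eta^2/(8\varkappa)\ge\Gamma$. Now \eqref{eq:gap}, \eqref{eq:rec}, and Markov's inequality imply
\begin{equation}\label{eq:sep}
\P_\pm\big(\pm(V_\emptyset(0)-\vartheta)\ge\Gamma/2\big)\ge9/10 .
\end{equation}

\emph{Step 6: Few evaluations do not reveal it.}
Suppose that $Q<q^n$. Let $\mathcal B$ be the event that the output exceeds $e^{-1}\sqrt\eps\,\vartheta$. By \eqref{eq:par} we have $e^{-1}\sqrt\eps\,\Gamma/2>\eps$. So \eqref{eq:root}, \eqref{eq:sep}, and $\eps$-accuracy give
\begin{equation}\label{eq:contra}
\P_+(\mathcal B)\ge\tfrac34\cdot\tfrac9{10}=\tfrac{27}{40},\qquad\P_-(\mathcal B)\le\tfrac{13}{40}.
\end{equation}

Each evaluation of $g$ is a known multiple of the sign of one leaf. For fixed random numbers of the algorithm, $\mathcal B$ is therefore a disjoint union of events which prescribe the signs of at most $Q$ leaves. Lemma~\ref{l:tree} and \eqref{eq:q} yield $\P_+(\mathcal B)\le2\P_-(\mathcal B)$, which contradicts \eqref{eq:contra}. By \eqref{eq:q}, \eqref{eq:Ebig}, and \eqref{eq:n} we conclude that
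\[
Q\ge q^n\ge(\Lambda/\eta)^{\gamma n/4}\ge e^{\gamma\Lambda/800}.\qedhere
\]
\end{proof}

For the heat equation we use a single stage of the construction. To obtain the sharp exponent we need the duality theorem for metric entropy of Artstein, Milman, and Szarek \cite[Theorem~1]{AMS}. Applied in the span of $K$, it gives a universal constant $C_*\ge1$ with the following property. If $B^d$ is covered by $M$ balls of radius $\eta$ for the seminorm $\|\cdot\|_K$, then
\begin{equation}\label{eq:dual}
\cE_K(C_*\eta)\le C_*\log M .
\end{equation}

\begin{proposition}\label{p:heat}
There is a universal constant $C$ such that all control sets $K$ and all $\eps\in(0,1/4]$ satisfy
\[
\heat(K,\eps)\ge\max\Big\{\frac1{C\eps^2},\ \frac1C\,\cE_K\big(C\eps\sqrt{\log(1/\eps)}\big)-2\Big\}.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{p:heat}]
Fix an algorithm with at most $Q$ evaluations which is $\eps$-accurate for all $K$-admissible data.

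The first bound is the classical one for Monte Carlo integration. Let $f=0$ and split $\R^d$ into many sets of equal Gaussian measure. Let $g$ take independent signs on these sets, with common mean $2\eps$ or $-2\eps$. For a sufficiently fine partition, $u(0,0,0)$ is within $\eps/2$ of this mean with probability at least $9/10$. The algorithm then distinguishes the two cases with the probabilities in \eqref{eq:contra}. The relative entropy between the two laws of $Q$ such signs is $O(Q\eps^2)$. Pinsker's inequality gives the first bound.

For the second bound use Setting~\ref{s:3} with $\delta=\eps$, and let $\eta=3200\eps/\kappa$. We may assume $\eta\le1$, because otherwise $\cE_K(C_*\eta)=0$. Let $\Theta$ be a maximal subset of $B^d$ whose pairwise $\|\cdot\|_K$-distances exceed $\eta$. By \eqref{eq:dual}, $\cE_K(C_*\eta)\le C_*\log|\Theta|$.

Draw $\theta$ uniformly from $\Theta$, and then draw independent signs $b_c$ with means $\mu(\theta,c)$. Let $g=0$ and $\tau(t)=\kappa(1-t)/2$, and put
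\[
H_\theta(t,z)=\big(\tau(t)\eta/2-\|z-\tau(t)\theta\|_K\big)_+,\qquad
f^\iota=\tfrac12\chi(x)b_{c(x)}+\iota H_\theta(t,z)\quad(\iota\in\{0,1\}).
\]
Both nonlinearities are $K$-admissible. Apply Lemma~\ref{l:stage} conditionally on $\theta$, with $\alpha=0$ and $\beta=\bar\beta=1/2$. It shows that the corresponding solutions satisfy
\[
\E\big[|u^\iota(0,0,0)-\iota\kappa\eta/8|\big]\le16\eps,\qquad\text{where }\kappa\eta/8=400\eps .
\]
So the output exceeds $200\eps$ with probability at least $27/40$ for $f^1$, and with probability at most $13/40$ for $f^0$.

Run the algorithm on both inputs with the same random numbers. The two runs agree unless the run on $f^0$ queries a point with $H_\theta(t,z)>0$. Hence this happens with probability at least $1/3$.

For fixed random numbers, the run on $f^0$ is a binary decision tree of depth at most $Q$. It has fewer than $2^Q$ query points in total. At each of them, $H_\theta$ is positive for at most one $\theta\in\Theta$. Since $\theta$ is uniform, we obtain $1/3\le2^Q/|\Theta|$. This proves the second bound.
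\end{proof}

It remains to assemble the results of the introduction.

\begin{proof}[Proof of Theorem~\ref{t:main}]
The number $\gamma_K(\eps)$ exists because $\cE_K(\eta)\le2d/\eta$. Items i) and ii) follow from Corollary~\ref{c:upper}~i) and Theorem~\ref{t:lower}.

If b) holds, then $\gamma_{K_d}(\eps/(8d))\le\fc$ for all $d$ and all $\eps\in(0,1]$. Corollary~\ref{c:upper}~i) gives $\comp(K_d,\eps)\le(8d/\eps)^{C\fc}$, which implies a).

If a) holds, apply i) with $\eps=(2d)^{-C}$. This gives $\gamma_{K_d}(\eps)\le(C+1)\fc$, and hence
\[
\cE_{K_d}(\eta)\le\big(C\log(2d)/\eta\big)^{(C+1)\fc}.
\]
Since $\log(3d)\ge\log3>1$, the factor $C$ can be absorbed into the exponent. This proves b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:lp}]
Item i) is Corollary~\ref{c:upper}~ii). For ii) let $\Lambda=\log(1/\eps)$. Volume comparisons give $\cE_{B^d}(\eta)\le2d/\eta$ and $\cE_{B^d}(1/3)\ge d$. Hence
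\[
\max\Big\{1,\frac{\log d}{3\log\Lambda}\Big\}\le\gamma_{B^d}(\eps)\le1+\frac{\log d}{\log\Lambda},
\]
and Theorem~\ref{t:main}~i) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:heat}]
We have $\heat\le\comp$. Corollary~\ref{c:upper}~iii) shows that both infima are at most $\max\{2,\gamma^*\}$.

Conversely, assume that $\eps^\fc\heat(K_d,\eps)$ is bounded. Proposition~\ref{p:heat} gives $\fc\ge2$ and
\[
\sup_{d\in\N}\cE_{K_d}\big(C\eps\sqrt{\log(1/\eps)}\big)=O(\eps^{-\fc})\qquad\text{as }\eps\to0 .
\]
Since the entropy is nonincreasing in $\eta$, the quantity $\eta^\gamma\cE_{K_d}(\eta)$ is bounded in $d\in\N$ and $\eta\in(0,1]$ for every $\gamma>\fc$. Thus $\gamma^*\le\fc$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMS} S.~Artstein, V.~Milman, and S.~J. Szarek. Duality of metric entropy. \emph{Ann.\ of Math.} 159 (2004), 1313--1328.

\bibitem{BDFJK} T.~Beretti, T.~Do, A.~Fern\'andez-Hern\'andez, A.~Jentzen, and B.~Kuckuck. Polynomial tractability through nonlinear Monte Carlo: Gradient dependent semilinear heat equations can be solved without the curse of dimensionality. arXiv:2612.44687 (2026).

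\bibitem{BIVW} A.~Bogdanov, Y.~Ishai, E.~Viola, and C.~Williamson. Bounded indistinguishability and the complexity of recovering secrets. In \emph{Advances in Cryptology, CRYPTO 2016}. Springer, 2016.

\bibitem{DJ} D.~L. Donoho and I.~M. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probab.\ Theory Related Fields} 99 (1994), 277--303.

\bibitem{EHJK} W.~E, M.~Hutzenthaler, A.~Jentzen, and T.~Kruse. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. \emph{Partial Differ.\ Equ.\ Appl.} 2 (2021).

\bibitem{EPQ} N.~El Karoui, S.~Peng, and M.~C. Quenez. Backward stochastic differential equations in finance. \emph{Math.\ Finance} 7 (1997), 1--71.

\bibitem{HJK} M.~Hutzenthaler, A.~Jentzen, and T.~Kruse. Overcoming the curse of dimensionality in the numerical approximation of parabolic partial differential equations with gradient-dependent nonlinearities. \emph{Found.\ Comput.\ Math.} 22 (2022), 905--966.

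\bibitem{HJKNW} M.~Hutzenthaler, A.~Jentzen, T.~Kruse, T.~A. Nguyen, and P.~von Wurstemberger. Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. \emph{Proc.\ R.\ Soc.\ A} 476 (2020).

\bibitem{HN} M.~Hutzenthaler and T.~A. Nguyen. Full history recursive multilevel Picard approximations suffer from the curse of dimensionality for the Hamilton-Jacobi-Bellman equation of a stochastic control problem. arXiv:2506.23969 (2025).

\bibitem{KMN} M.~Kearns, Y.~Mansour, and A.~Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning} 49 (2002), 193--208.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{NNW} A.~Neufeld, T.~A. Nguyen, and S.~Wu. Multilevel Picard approximations overcome the curse of dimensionality in the numerical approximation of general semilinear PDEs with gradient-dependent nonlinearities. \emph{J.\ Complexity} 90 (2025).

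\bibitem{NW} E.~Novak and H.~Wo\'zniakowski. \emph{Tractability of Multivariate Problems, Volume I: Linear Information}. European Mathematical Society, 2008.

\bibitem{Y} Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann.\ Statist.} 13 (1985), 768--774.

\end{thebibliography}
\end{document}
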